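# Which Ambiguity Sets Allow Efficient Value Iteration with Continuous Action-Spaces?

Claude

*Autonomous unpublished manuscript*

## Abstract

For interval Markov decision processes with continuous action-spaces, the max-min problem of value iteration splits into one maximization problem per state. We determine how far this tractability extends beyond intervals. Fix a *template*, that is, a list of events or moments whose bounds depend on the action, including all single states. Let $N$ be the largest number of vertices of the dual of the adversary's linear program. With affine bounds and a polytopic action set of arbitrary dimension, the max-min problem splits into at most $N$ linear programs. We prove that, for *every* template, satisfiability of CNF formulas with $\lfloor\log_2N\rfloor-2$ variables reduces non-uniformly to this problem. Hence, under the non-uniform exponential time hypothesis, a class of templates is tractable if and only if $N$ is polynomially bounded on it. Under the strong form of the hypothesis, no other class admits running time $N^{1-\beta}$ times a polynomial, for any $\beta>0$. The reduction extends to approximate solutions and to all jointly convex ambiguity models with a Lipschitz worst-case value, when rewards may be affine in the action and action sets may use the model's own convex constraints. Among the consequences, Wasserstein neighbourhoods of interval sets are tractable, whereas intervals combined with bounds on clusters of states are NP-hard.

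## 1 Introduction

### 1.1 Motivation and Contributions

Delimpaltadakis, Lahijanian, Mazo and Laurenti [1] introduced continuous-action interval Markov decision processes (caIMDPs), so that controllers can be synthesized without gridding the action-space. Their main theorem replaces the max-min problem of value iteration by $n$ maximization problems, where $n$ is the number of states. When the bounds are affine and the action set is a polytope, these are linear programs (LPs), so the cost is polynomial in the dimension of the action.

Intervals can be conservative, and other abstractions use richer ambiguity sets, such as bounds on clusters of states [2, 3] or Wasserstein neighbourhoods [4]. With finitely many actions this causes no difficulty, since one LP per action suffices. With a continuum of actions, the controller has to maximize a convex function, and tractability depends on the shape of the ambiguity set. Duality always gives a decomposition as in [1], but it may be very long. The question is whether, for some shapes, a different algorithm avoids this cost.

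We answer this question for all templates.

1. **Decomposition (Theorem 3.2).** For a template $M$, affine bounds and a polytopic action set, the max-min problem splits into at most $N(M)$ LPs, which can be listed efficiently. For intervals, $N(M)=n$.
2. **A reduction for every model (Theorem 3.3).** This is the main result. Take any jointly convex ambiguity model whose worst-case value is Lipschitz on a full-dimensional domain. Suppose that approximating this value within $\varepsilon$ takes $N_\varepsilon$ affine functions. Then the max-min problem, with rewards affine in the action, encodes satisfiability with $\lfloor\log_2N_\varepsilon\rfloor-2$ variables, at a polynomial loss in accuracy.
3. **Dichotomy (Theorem 3.4).** Under the non-uniform exponential time hypothesis, a class of templates admits a polynomial-time algorithm exactly when $N(M)$ is polynomially bounded. Under the strong hypothesis, the exponent of $N(M)$ in item 1 is optimal for every other class. This holds with state-dependent rewards, as in [1].

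Thus, under these hypotheses, the decomposition method of [1] solves every class of templates that any polynomial-time method can solve.

### 1.2 Related work

Interval MDPs go back to [5], and robust value iteration to [6, 7]. Recent complexity results for polyhedral ambiguity sets, such as [8, 9], concern finite action sets. For continuous actions, [1] and the contraction-based analysis in [10] treat intervals only.

In static optimization, decision-dependent uncertainty leads to nonconvex reformulations [11] and is NP-hard in general [12]. Hardness is also known for particular convex maximization problems: polytope containment [13], quadratic programs with one nonconvex direction [14], and norm maximization [15]. In those proofs the objective is a specific function, or the reduction chooses it. Here it is prescribed, and we know only how many affine pieces it needs. The dichotomy of [16] covers arbitrary semialgebraic relations, but lets the nonconvex relation occur many times, whereas our problem contains one nonconvex term. Asking for a lower bound for every structure follows Marx's work on constraint satisfaction [17].

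The proof borrows Balas's description of the convex hull of a union [18], pairwise independent hashing as in [19], and Adleman's removal of randomness [20]. The averaging step of Lemma 7.1 is similar to one in [21]. The new step makes convex constraints read the digits of the gradient of an arbitrary convex function.

### 1.3 Notation

The state set is $\mathcal Q=\{1,\dots,n\}$, with $n\ge2$, and $\Delta$ is the set of probability distributions on it. We write $\mathbf 1$ for the all-ones vector and $e_k$ for the $k$-th unit vector. Inequalities between vectors are componentwise. The binary encoding length of a rational matrix $M$ is $|M|$.

## 2 Continuous-Action Robust Markov Decision Processes

### 2.1 The basic elements

**Definition 2.1 (Ambiguity model).** An *ambiguity model* is a nonempty compact convex set $\mathcal G\subseteq[0,1]^m\times\Delta$. A parameter $b$ selects the ambiguity set $\Gamma(b)=\{p:(b,p)\in\mathcal G\}$. The *domain* is $D=\{b:\Gamma(b)\ne\emptyset\}$. For $V\in\mathbb R^n$, the *worst-case value* is
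$$\varphi_V(b)=\min_{p\in\Gamma(b)}p^\top V,\qquad b\in D .$$

The function $\varphi_V$ is convex. Definition 2.1 covers intervals and moment bounds, as well as norm, Wasserstein and divergence balls, with $b$ holding the centre and the radius. We call $L\ge1$ a *regularity constant* of $(\mathcal G,V)$ if, in the norm $\|\cdot\|_\infty$, the function $\varphi_V$ is $L$-Lipschitz on $D$ and $D$ contains a ball of radius $1/L$.

**Definition 2.2 (Template).** A *template* is a matrix $M\in\mathbb Q^{m\times n}$ whose first $n$ rows form the identity, and in which every row has minimum $0$ and maximum $1$. Its ambiguity model is
$$\mathcal G_M=\{(b,p)\in[0,1]^m\times\Delta: Mp\ge b\}.$$

Each row is a function $f$ on $\mathcal Q$ whose expectation is bounded from below. Any nonconstant $f$ can be normalized in this way, and an upper bound for $f$ is a lower bound for $1-f$. For a caIMDP, the rows are the indicators of the states and their complements.

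A *continuous-action robust MDP* consists of an ambiguity model, a compact action set $\mathcal A$, and continuous functions $r(q,a)\in\mathbb R$ and $b(q,a)\in D$. In state $q$, the controller picks $a\in\mathcal A$ and earns $r(q,a)$. The adversary then picks the distribution of the next state from $\Gamma(b(q,a))$.

### 2.2 Value iteration and the Bellman update

With discount factor $\gamma\ge0$, robust value iteration [1, 6, 7] reads
$$V_{k-1}(q)=\max_{a\in\mathcal A}\big[r(q,a)+\gamma\,\varphi_{V_k}(b(q,a))\big].$$
We fix $q$ and absorb $\gamma$ into $V$.

**Problem (Bellman update).** Given $V$, $\mathcal A$, $r$ and $b$ with $b(\mathcal A)\subseteq D$, compute
$$\max_{a\in\mathcal A}\Big[r(a)+\min_{p\in\Gamma(b(a))}p^\top V\Big].\tag{BU}$$

In an *instance* of (BU), the vector $V$ is rational and the maps $r,b$ are rational and affine. The set $\mathcal A$ is given by rational linear inequalities, and by constraints that place a rational affine image of $a$ in the cone
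$$\{\lambda(1,b,p):\lambda\ge0,\ (b,p)\in\mathcal G\}.$$
Thus $\mathcal A$ is convex, and uses no kind of nonlinear constraint that the model does not already contain. For a template, $\mathcal A$ is simply a polytope given by inequalities, which is the linear case of [1]. We denote the encoding length of an instance by $s$. For templates, this includes $M$.

## 3 The complexity of the Bellman update

### 3.1 Decomposing the max-min problem

**Definition 3.1 (Decomposition number).** $N_\varepsilon(\mathcal G,V)$ is the least number of affine functions $\ell_i$ such that $\max_i\ell_i\le\varphi_V\le\max_i\ell_i+\varepsilon$ on $D$.

Given such functions, the problem
$$\max_i\ \max_{a\in\mathcal A}\ \big[r(a)+\ell_i(b(a))\big]\tag{MP}$$
yields the value of (BU) within $\varepsilon$, together with an $\varepsilon$-optimal action. For a template, LP duality gives
$$\varphi_V(b)=\max_{(y,\nu)\in Y(V)}\ y^\top b+\nu,\qquad Y(V)=\{(y,\nu):y\ge0,\ M^\top y+\nu\mathbf 1=V\},\tag{1}$$
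and the maximum is attained at a vertex. Let $N(M)$ be the largest number of vertices of $Y(V)$ over $V\in\mathbb R^n$.

**Theorem 3.2.** Given a template $M$ and a rational $V$, one can list at most $N(M)$ points $(y,\nu)\in Y(V)$ whose affine functions have maximum $\varphi_V$ on $D$. This takes time $N(M)$ times a polynomial in the encoding length of $M$ and $V$. Consequently, (BU) can be solved exactly in time $N(M)\,s^{O(1)}$.

*Proof.* See Section 7.1. ∎

Since $y\ge0$, the problems in (MP) are convex programs whenever $\mathcal A$ is convex and $r$ and the components of $b$ are concave. So the concave/convex case of [1] extends as well.

### 3.2 The decomposition cannot be beaten

**Theorem 3.3.** Let $\mathcal G$ be an ambiguity model, let $V\in[0,1]^n$ be rational, and let $L$ be a rational regularity constant of $(\mathcal G,V)$. Let $\varepsilon\in(0,1]$ be rational, put $K=\lceil8mL/\varepsilon\rceil$, and let $t$ be an integer with
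$$1\le t\le\log_2N_\varepsilon(\mathcal G,V)-2 .$$
A randomized algorithm maps every CNF formula $\psi$ with $t$ variables to an instance of (BU) for $\mathcal G$ and $V$, such that:

- **(a)** if $\psi$ is unsatisfiable, the value of the instance is at most $-K^{-24}$;
- **(b)** for each assignment $\xi\in\{0,1\}^t$, with probability at least $1/4$, every formula satisfied by $\xi$ is mapped to an instance of value $0$.

The algorithm reads only $m,t,V,L,\varepsilon$ and $\psi$, and tosses its coins before reading $\psi$. Its running time is polynomial in $m$, $t$ and the encoding length of these data.

*Proof.* See Section 7.2. ∎

The idea is as follows. The controller pays $\tau$ and exhibits distributions which prove that $\tau\ge\varphi_V(b)$. Its payoff $\varphi_V(b)-\tau$ is zero only if $(b,\tau)$ lies on a supporting hyperplane of $\varphi_V$. In that case, finite differences force another part $g$ of the action to be close to the slope of this hyperplane. Now, a point of the epigraph on a supporting hyperplane can only be a mixture of points on the same hyperplane, and all of these have nearly the same $g$. If we require the action to be a mixture of points with different digits of $g$, the mixing weights must therefore be $0$ or $1$. This produces about $N_\varepsilon$ Boolean strings, which we hash onto the assignments of $\psi$.

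To turn this into lower bounds, we use the non-uniform, almost-everywhere forms of the hypotheses of [22]. A program may depend on $t$, and its length counts towards its running time.

- **ETH.** For some $\beta>0$ and all large $t$, every program that decides satisfiability of 3-CNF formulas with $t$ variables needs time $2^{\beta t}$.
- **SETH.** For every $\beta>0$ there is a $k$ such that, for all large $t$, every program that decides satisfiability of $k$-CNF formulas with $t$ variables needs time $2^{(1-\beta)t}$.

**Theorem 3.4 (Dichotomy).** Let $\mathcal C$ be any class of templates, and consider the exact solution of (BU) for $M\in\mathcal C$.

1. If $N(M)\le|M|^{O(1)}$ on $\mathcal C$, there is a polynomial-time algorithm.
2. Otherwise, under ETH, there is none. Under SETH, there is no algorithm with running time $N(M)^{1-\beta}s^{O(1)}$, for any $\beta>0$.

Part 2 holds even if $r\equiv0$.

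*Proof.* See Section 7.3. ∎

For general models, any efficient approximation algorithm implies that a short decomposition exists.

**Corollary 3.5 (to Theorem 3.3).** Assume ETH. Consider a family of pairs $(\mathcal G,V)$, with rational $V\in[0,1]^n$, in which $m$, the encoding length of $V$ and a regularity constant are bounded by a polynomial in $n$.

1. If (BU) can be approximated within $\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$, then $N_\varepsilon(\mathcal G,V)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.
2. The same holds with $\log(1/\varepsilon)$ in place of $1/\varepsilon$ in both bounds.

*Proof.* See Section 7.3. ∎

### 3.3 Which ambiguity sets are tractable?

The results of this section are proved in Section 7.4.

***Intervals on further events or moments.*** Take a list of functions consisting of the $n$ state indicators and further functions $f_1,\dots,f_e$. The associated *two-sided template* has the rows $f$ and $1-f$ for every $f$ in the list.

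**Proposition 3.6.** For a two-sided template, $N(M)$ is the number of ways to choose $n-1$ members of the list that span $\mathbb R^n$ together with $\mathbf 1$. If the span of $f_1,\dots,f_e$ modulo constants has dimension $k$, then $2^k\le N(M)\le m^{2k+1}$.

For $e=0$ we obtain $N(M)=n$, as in [1]. Any fixed number of further events or moments can be added in polynomial time. Under ETH, a class on which $k/\log|M|$ is unbounded is intractable, whichever functions it uses.

***Wasserstein neighbourhoods.*** The abstractions of [4] use all distributions within a given transport cost of an interval set.

**Proposition 3.7.** Fix costs $c_{ij}\ge0$ with $c_{ii}=0$. Let $\Gamma(\check P,\hat P,\theta)$ consist of the distributions reachable at transport cost at most $\theta$ from some $p'\in\Delta$ with $\check P\le p'\le\hat P$. Then $\varphi_V$ is the maximum of $O(n^3)$ affine functions of $(\check P,\hat P,\theta)$, which are computable in polynomial time from rational $c$ and $V$. The problems in (MP) are LPs in the linear case. They are convex programs if $\mathcal A$ is convex, $r$ and $\check P$ are concave, and $\hat P$ and $\theta$ are convex.

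***Curved models.*** Curvature of the worst-case value makes high precision hard.

**Corollary 3.8 (to Theorem 3.3).** Fix $\mathcal G$ and a rational $V\in[0,1]^n$ that have a regularity constant. Suppose that, along some segment in $D$, the second derivative of $\varphi_V$ is bounded below by a positive number. Then approximating (BU) to an accuracy given in binary is NP-hard under randomized reductions.

This already applies to a $\chi^2$-ball on two states. With $b\in[\frac14,\frac34]$, the constraint $(p_1-b)^2\le\frac14b(1-b)$ and $V=(1,0)$, we have $\varphi_V(b)=b-\frac12\sqrt{b(1-b)}$.

## 4 Example: bounds on clusters of states

Partition the states into $k\ge2$ clusters of size $c$, and place an interval on each state and on each cluster. We count the choices of Proposition 3.6.

A choice omits $k+1$ of the $n+k$ indicators. A cluster and its $c$ states are linearly dependent, so at least one of these $c+1$ indicators is omitted. Hence exactly one cluster has two omissions. These cannot both be states, since moving mass between them would go undetected. Conversely, every remaining choice determines $p$, given its total mass. Therefore
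$$N(M)=n\,(c+1)^{k-1}.$$
This is polynomial in $n$ exactly when $k$ is bounded. Indeed, a polynomial bound forces $k=O(\log n)$, hence $c\ge\sqrt n$ for large $n$, hence $k=O(1)$. On a $20\times20$ grid, adding bounds on the $4\times4$ blocks raises $N(M)$ from $400$ to more than $10^{32}$.

For this model, hardness persists for the simplest action sets and at constant accuracy.

**Proposition 4.1.** For clusters of size two, $r\equiv0$ and $\mathcal A$ a cube, it is NP-hard to approximate (BU) within $1/200$, even for $V\in\{0,1\}^n$.

*Proof.* Take a graph with edge set $E$, and one action variable $a_i\in[0,1]$ per vertex. For each edge $\{i,j\}$, create a cluster of probability exactly $1/|E|$, with one state of value $1$ and one of value $0$. Use $(1+a_i-a_j)/(2|E|)$ as the lower bound of the first state and as the upper bound of the second. All other bounds are trivial. The least feasible probability of the first state is then $(1+|a_i-a_j|)/(2|E|)$.

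The sum of these terms is convex, so it is maximized at a vertex of the cube. The value of (BU) is thus $\frac12+\mathrm{MaxCut}/(2|E|)$. Since $\mathrm{MaxCut}\ge|E|/2$, an error of $1/200$ would approximate MaxCut within a factor $0.96$. Any factor above $16/17$ is NP-hard [23]. ∎

## 5 Discussion: consequences for control synthesis

### 5.1 From one update to a policy

With $r\equiv0$, (BU) is the robust control problem of [1] with horizon one and state rewards $V$, up to an additive constant. So the lower bounds of Theorem 3.4 apply to synthesis itself.

Conversely, consider a template in the linear case. For $\gamma\le1$ and horizon $H$, value iteration with rounded iterates finds an $\varepsilon$-optimal policy with $nH$ updates on numbers of polynomial length. For an infinite horizon and $\gamma<1$, one can use the algorithm of OpenAI presented by Fearnley [24, Theorem 4.1]. It finds an approximate fixed point of an $\ell_\infty$-contraction in polynomial time, with polynomially many evaluations. In both cases, the total cost is $N(M)$ times a polynomial.

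### 5.2 Scope

The hard instances have action sets of growing dimension. This is necessary: a polytope of fixed dimension has polynomially many vertices, and one of them is optimal. For general convex models, Corollary 3.5 shows that short decompositions exist, but gives no method to find them. Products of interval sets are not convex, and are not covered.

The proof of Theorem 3.3 uses only that $\mathcal G$ is compact and convex and that $0\le p^\top V\le1$ on it. The theorem therefore also applies to the value function of any such parametric convex program that has a regularity constant, for instance the recourse cost in two-stage robust optimization.

## 6 Conclusion

For every template, the cost of a continuous-action Bellman update is governed by the number $N(M)$ of dual vertices. That many LPs suffice, and the update encodes satisfiability over a comparable number of assignments. It remains open to classify templates when the action set must be a box, and to construct short approximate decompositions efficiently.

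## 7 Technical proofs

### 7.1 Proof of Theorem 3.2

Call a set $S$ of $n-1$ rows a *basis* if these rows and $\mathbf 1$ span $\mathbb R^n$. For $W\in\mathbb R^n$, let $(y^S(W),\nu^S(W))$ be the unique solution of $M^\top y+\nu\mathbf 1=W$ with $y$ supported in $S$.

Put $V'=V+(\zeta,\zeta^2,\dots,\zeta^n)$. For $i\in S$, the number $y_i^S(V')$ is a nonzero polynomial in $\zeta$ with constant term $y_i^S(V)$. By Cramer's rule, its coefficients have polynomial length. So we can choose $\zeta>0$ of polynomial length below all positive roots of all these polynomials. Then $Y(V')$ is nondegenerate, and $y^S(V')\ge0$ implies $y^S(V)\ge0$.

The bases with $y^S(V')\ge0$ correspond one-to-one to the vertices of $Y(V')$, so there are at most $N(M)$ of them. One consists of all identity rows except that of the state minimizing $V'$. The graph of a pointed polyhedron is connected, so simplex pivots find all of them, at polynomial cost each. We output $(y^S(V),\nu^S(V))$ for these bases.

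For $b\in D$, the LP defining $\varphi_{V'}(b)$ has an optimal basis $S$, which is among those found. Its primal solution does not depend on the objective, and $y^S(V)\ge0$. Hence $S$ is optimal for $V$ too, and $\varphi_V(b)=y^S(V)^\top b+\nu^S(V)$. ∎

### 7.2 Proof of Theorem 3.3

Write $\varphi=\varphi_V$ and $N_\varepsilon=N_\varepsilon(\mathcal G,V)$. Put $\eta=K^{-5}$ and $\delta=K^{-8}$. Let $B$ be the least power of two with $B\ge8m\lceil\log_2K\rceil$, and let $J$ be the least integer with $B^J\ge K$. Since $K\ge8m$,
$$8mJ\le B\le K^2,\qquad K\le B^J\le K^3,\qquad\eta\le B^{-J-1}.\tag{2}$$

Call $b$ *flat* if, for every $k$, we have $b\pm\delta e_k\in D$ and
$$\varphi(b+\delta e_k)+\varphi(b-\delta e_k)-2\varphi(b)\le\delta\eta .$$
A flat point is interior to $D$. So $\varphi$ has a subgradient $y$ there, and $\|y\|_1\le L$.

**Lemma 7.1.** There is a finite set $\mathcal S$ of at least $N_\varepsilon$ pairs $(b,y)$, with $b$ flat and $y$ a subgradient at $b$, such that $\|y-y'\|_\infty>\varepsilon/(2m)$ for any two of its members.

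*Proof.* We first show that every $b\in D$ is within distance $2/K$ of a flat point. Let $b_0$ be the centre of a ball of radius $1/L$ in $D$. Put $b'=(1-1/K)b+b_0/K$ and $\rho=K^{-2}$. By convexity, $D$ contains the ball of radius $1/(KL)\ge2\rho$ around $b'$.

For an $L$-Lipschitz function $f$ of one variable, $F(x)=f(x+\delta)-f(x)$ satisfies $|F|\le L\delta$. The second difference of $f$ is $F(x)-F(x-\delta)$, and
$$\int_{-\rho}^{\rho}\big(F(x)-F(x-\delta)\big)\,dx=\int_{\rho-\delta}^{\rho}F-\int_{-\rho-\delta}^{-\rho}F\le2L\delta^2 .$$
Hence, on the ball of radius $\rho$ around $b'$, the sum of the $m$ second differences of $\varphi$ has mean at most $mL\delta^2/\rho\le\delta\eta$. Each of them is nonnegative, so this ball contains a flat point. Its distance from $b$ is at most $1/K+\rho\le2/K$.

Let $\mathcal S$ be maximal with the separation property. It is finite, because the subgradients are bounded. For $(b^i,y^i)\in\mathcal S$, put $\ell_i(b)=\varphi(b^i)+(y^i)^\top(b-b^i)$, so that $\ell_i\le\varphi$. If $b$ is flat with subgradient $y$, maximality gives an $i$ with $\|y-y^i\|_\infty\le\varepsilon/(2m)$. Then
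$$\varphi(b)-\ell_i(b)\le(y-y^i)^\top(b-b^i)\le\varepsilon/2 .$$
The function $\varphi-\ell_i$ is $2L$-Lipschitz, and $4L/K\le\varepsilon/2$. Thus $\varphi\le\max_i\ell_i+\varepsilon$ on all of $D$, and $|\mathcal S|\ge N_\varepsilon$. ∎

*The base set.* Draw $\omega$ uniformly from $\{iB^{-J-1}:0\le i<B^J\}$, and define
$$u(w)=\tfrac12+\tfrac{w}{4L}+\omega .$$
This map sends $[-L,L]$ into $[0,1)$. Below, $k\in\{1,\dots,m\}$, $j\in\{1,\dots,J\}$ and $d\in\{0,\dots,B-1\}$. Let $Z$ be the compact convex set of all
$$z=\big(b,\ \tau,\ g,\ p^0,\ (p^{k,\pm}),\ (x_{kjd})\big)$$
with $\tau\in[0,1]$, $g\in[-L,L]^m$, $x\ge0$ and $\sum_dx_{kjd}=1$, such that for all $k$, $j$ and both signs,
$$(b,p^0)\in\mathcal G,\qquad V^\top p^0\le\tau,\tag{3}$$
$$(b\pm\delta e_k,\ p^{k,\pm})\in\mathcal G,\qquad V^\top p^{k,\pm}\le\tau\pm\delta g_k+\delta\eta,\tag{4}$$
$$B^{-j-1}\le u(g_k)-\sum_{i\le j}B^{-i}\sum_dd\,x_{kid}\le B^{-j}-B^{-j-1}.\tag{5}$$
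The variable $x_{kjd}$ is meant to indicate that the $j$-th digit of $u(g_k)$ in base $B$ equals $d$.

*The mixtures.* Let $Z_{kjd}=\{z\in Z:x_{kjd}=1\}$. For every $k$ and $j$ we require
$$z\in\operatorname{conv}\bigcup_dZ_{kjd}.\tag{6}$$
As in [18], we write this as $z=\sum_dz^d$, with weights $\lambda_d\ge0$ that sum to one. Each $z^d$ satisfies the *homogenized* constraints of $Z_{kjd}$: constant terms are multiplied by $\lambda_d$, and $\mathcal G$ is replaced by its cone. These constraints bound all variables, so $\lambda_d=0$ forces $z^d=0$.

*The formula.* Draw a uniformly random affine map $h:\mathbb F_2^{mJB}\to\mathbb F_2^t$. Compute each coordinate of $h(x)$ by a chain of XOR gates that starts from the constant term and uses each $x_{kjd}$ at most once. Give every gate a real output variable, and constrain its two inputs and its output to the convex hull of its truth table.

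Boolean inputs with the correct output satisfy this constraint. Moreover, if the inputs are within $\alpha$ and $\alpha'$ of given bits, the output is within $\alpha+\alpha'$ of the correct bit. This holds because the other rows of the table carry total weight at most $\alpha+\alpha'$.

For each clause of $\psi$, require that its literals, evaluated on the $t$ final outputs, sum to at least $1$. Here the negation of $w$ is $1-w$. We may assume that no clause has more than $t$ literals.

*The instance.* Let $\mathcal A_0$ be the compact convex set defined by all these variables and constraints. On it, use the parameter $b$ and the reward $-\tau$. The objective is $\varphi(b)-\tau$, which is nonpositive by (3).

Since $\mathcal A_0$ may be empty, we add fallback actions. Let $\mathcal A_1$ be the set on which $(b,p^0)\in\mathcal G$, $\tau=2$ and all other variables vanish. Take $\mathcal A=\operatorname{conv}(\mathcal A_0\cup\mathcal A_1)$, written with auxiliary variables as in (6). The objective is convex, and is at most $-1$ on $\mathcal A_1$. So it suffices to prove (a) and (b) for the maximum over $\mathcal A_0$. The instance contains $O(mJB)$ copies of $Z$, and can be written in the stated time.

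*Proof of (b).* Take $(b,y)\in\mathcal S$. Put $\tau=\varphi(b)$ and $g=y$, let $p^0$ and $p^{k,\pm}$ be minimizers at $b$ and $b\pm\delta e_k$, and let $x$ encode the first $J$ digits of each $u(y_k)$. Then (3) holds. The two numbers
$$\varphi(b\pm\delta e_k)-\varphi(b)\mp\delta y_k$$
are nonnegative, and their sum is at most $\delta\eta$. So (4) holds.

Call the pair *good* if, for every $k$, none of the digits of $u(y_k)$ in positions $2,\dots,J+1$ equals $0$ or $B-1$. For a good pair, (5) holds. Then (6) holds too, because $z$ itself lies in one of the sets $Z_{kjd}$.

By the choice of $\omega$, each of these digits is uniformly distributed. So a pair fails to be good with probability at most $2mJ/B\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the pairs are good.

For two members of $\mathcal S$, some $k$ satisfies $|u(y_k)-u(y'_k)|>\varepsilon/(8mL)\ge B^{-J}$. Their strings $x$ are therefore different. In the event above, the good pairs thus give a set $X$ of at least $N_\varepsilon/2\ge2^{t+1}$ strings.

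The values $h(x)$, $x\in X$, are uniform and pairwise independent. By Chebyshev's inequality, they all miss $\xi$ with probability at most $2^t/|X|\le1/2$. So with probability at least $1/4$, some good pair has $h(x)=\xi$. For every $\psi$ satisfied by $\xi$, this pair extends to a point of $\mathcal A_0$ with objective $0$. This proves (b).

Since the strings are distinct, we also have $N_\varepsilon\le B^{mJ}\le K^{3m}$. Therefore $t\le3m\log_2K\le B\le K^2$.

*Proof of (a).* Take a point of $\mathcal A_0$, with base part $z\in Z$. By (4), its parameter $b$ is interior to $D$. Let $\ell$ be an affine function with $\ell\le\varphi$ on $D$ and $\ell(b)=\varphi(b)$, and let $y$ be its slope. For $z'\in Z$, put
$$\sigma(z')=\tau'-\ell(b').$$
This function is affine, and it is nonnegative on $Z$ by (3). The objective at our point is $-\sigma(z)$. By (4), $\ell(b')\pm\delta y_k\le\tau'\pm\delta g'_k+\delta\eta$. Hence $|y_k-g'_k|\le\eta+\sigma(z')/\delta$, and
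$$|u(y_k)-u(g'_k)|\le\eta/2+\sigma(z')/\delta\qquad\text{for all }z'\in Z.\tag{7}$$

Fix $k$. We define digits $d_1,\dots,d_J$ recursively. At step $j$, consider the intervals
$$I_d=\sum_{i<j}d_iB^{-i}+dB^{-j}+\big[B^{-j-1},\ B^{-j}-B^{-j-1}\big],$$
and let $d_j$ index one that is closest to $u(y_k)$. These intervals are at least $2B^{-j-1}$ apart. So every other one has distance at least $B^{-j-1}$ from $u(y_k)$. Define the affine functions
$$\mu_i(z')=1-x'_{kid_i},\qquad S_j(z')=\frac{\sigma(z')}{\delta}+\sum_{i\le j}B^{1-i}\mu_i(z').$$
They are nonnegative on $Z$, and $\big|\sum_dd\,x'_{kid}-d_i\big|\le B\mu_i(z')$.

Let $z'\in Z_{kjd}$ with $d\ne d_j$. By (5), the number $u(g'_k)$ is within $\sum_{i<j}B^{1-i}\mu_i(z')$ of $I_d$. With (7), this gives $B^{-j-1}\le\eta/2+S_{j-1}(z')$. By (2),
$$S_{j-1}(z')\ge\tfrac12B^{-j-1}.$$

Now average over the mixture (6). The components with $d\ne d_j$ have total weight exactly $\mu_j(z)$, and $S_{j-1}$ is nonnegative on the remaining one. Therefore
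$$\mu_j(z)\le2B^{j+1}S_{j-1}(z),\qquad S_j(z)\le(1+2B^2)S_{j-1}(z)\le B^3S_{j-1}(z).$$
Since $S_0(z)=\sigma(z)/\delta$, induction and (2) give
$$\mu_j(z)\le2B^{4j-2}\sigma(z)/\delta\le K^{20}\sigma(z).$$

Let $x^\star$ be the Boolean string that encodes the digits $d_j$, for all $k$. Each pair $(k,j)$ contributes $2\mu_j(z)$ to $\|x-x^\star\|_1$, so
$$\|x-x^\star\|_1\le2mJK^{20}\sigma(z)\le K^{22}\sigma(z).$$
Each of the $t$ final outputs is thus within $K^{22}\sigma(z)$ of the corresponding bit of $h(x^\star)$. If $\psi$ is unsatisfiable, then $h(x^\star)$ falsifies some clause. The constraint of that clause gives $1\le tK^{22}\sigma(z)\le K^{24}\sigma(z)$. So the objective is at most $-K^{-24}$. ∎

### 7.3 Proofs of Theorem 3.4 and Corollary 3.5

Let $p^\circ$ be the uniform distribution, and let $\alpha=1/(2n)$. For a template, every entry of $Mp^\circ$ is at least $1/n$.

**Lemma 7.2.** Let $M$ be a template with $N(M)>1$. There are rational $V$, $L$ and $\varepsilon\in(0,1]$, of length polynomial in $|M|$, such that $V$ has minimum $0$ and maximum $1$, $L$ is a regularity constant of $(\mathcal G_M,V)$, and $N_\varepsilon(\mathcal G_M,V)=N(M)$.

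*Proof.* A set $S$ is the support of a vertex of $Y(V)$ exactly when its rows and $\mathbf 1$ are linearly independent and $V=M_S^\top y+\nu\mathbf 1$ for some strictly positive $y$. For fixed $S$, this condition on $V$ is a system of homogeneous linear equations and strict inequalities, with coefficients of polynomial length.

Impose these conditions for all vertices of a vector attaining $N(M)$, and replace "$>0$" by "$\ge1$". The system is feasible. So it has a solution of polynomial length, regardless of the number of constraints [25, Chapter 10]. This solution is nonconstant, because $Y(V)$ has a single vertex for constant $V$. Shifting and scaling it gives $V$.

The domain $D$ contains $[0,1/n]^m$. By (1), the maximum of $2n$ and of $\|y\|_1$ over the vertices is a regularity constant. Let $y_{\min}$ be the minimum of $1$ and of all positive entries $y_i$ of vertices. Both numbers have polynomial length. Put $\varepsilon=\alpha y_{\min}/4$.

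For a vertex with support $S$, let $b^S=Mp^\circ-\alpha\sum_{i\notin S}e_i$, which lies in $D$. Any vertex $(y,\nu)$ satisfies
$$y^\top b^S+\nu=V^\top p^\circ-\alpha\sum_{i\notin S}y_i .$$
Only one vertex is supported in $S$. It attains $\varphi_V(b^S)=V^\top p^\circ$, and every other vertex loses at least $\alpha y_{\min}$. At the midpoint of two different points $b^S$ and $b^{S'}$, we thus have $\varphi_V\le V^\top p^\circ-2\varepsilon$. So no affine minorant of $\varphi_V$ is within $\varepsilon$ of it at both points. This gives $N_\varepsilon\ge N(M)$, and (1) gives the reverse inequality. ∎

*Removing the randomness.* Run the algorithm of Theorem 3.3 independently $3t$ times. For a fixed $\xi$, property (b) fails in all runs with probability at most $(3/4)^{3t}<2^{-t}$. So some fixed choice of coins serves all $\xi$. With these coins, $\psi$ is satisfiable exactly when one of $3t$ instances has value $0$, and accuracy $K^{-24}/3$ suffices to decide this.

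*Proof of Theorem 3.4.* Part 1 is Theorem 3.2. For part 2, let $M\in\mathcal C$ have $N(M)\ge8$. Put $t=\lfloor\log_2N(M)\rfloor-2\le m$, and take $V,L,\varepsilon$ from Lemma 7.2.

We first remove the reward. The instances of Section 7.2 have $r\in[-2,0]$. Choose states $i,j$ with $V_i=1$ and $V_j=0$, and put $v=e_i-e_j$ and $\kappa=1/(4n)$. Replace $b(a)$ by
$$\tilde b(a)=(1-\kappa)Mp^\circ+\kappa\big(b(a)+r(a)Mv\big).$$
Its entries are at least $(1-\kappa)/n-2\kappa\ge0$. So the identity rows still imply $p\ge0$, and
$$\Gamma(\tilde b(a))=(1-\kappa)p^\circ+\kappa\big(\Gamma(b(a))+r(a)v\big).$$
Hence $\tilde b(a)\in D$, and
$$\varphi_V(\tilde b(a))=(1-\kappa)V^\top p^\circ+\kappa\big(r(a)+\varphi_V(b(a))\big).$$
The new instance has zero reward, and its value determines that of the old one.

Now build $M,V,L,\varepsilon$ and the coins into a program. For fixed $k$, it decides $k$-CNF formulas with $t$ variables using $|M|^{O(1)}$ steps and $3t$ instances of (BU) of length $|M|^{O(1)}$.

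If $N$ is not polynomially bounded on $\mathcal C$, there is a sequence of templates in $\mathcal C$ along which $t\to\infty$ and $|M|=2^{o(t)}$. Along this sequence, a polynomial-time algorithm for (BU) gives programs with running time $2^{o(t)}$, contradicting ETH. An algorithm with running time $N(M)^{1-\beta}s^{O(1)}$, where $0<\beta<1$, gives time $2^{(1-\beta)t+o(t)}$ for every $k$, contradicting SETH. ∎

*Proof of Corollary 3.5.* We may assume that $L$ and $1/\varepsilon$ are powers of two, and that $t=\lfloor\log_2N_\varepsilon\rfloor-2$ is large. By Section 7.2, $t\le3m\log_2K$. So a 3-CNF formula with $t$ variables gives $3t$ instances whose length is polynomial in $n$ and $\log(1/\varepsilon)$. They have to be solved to accuracy $K^{-24}/3$, where $K$ is polynomial in $n$ and $1/\varepsilon$.

The assumed algorithm does this in time polynomial in $n$ and $1/\varepsilon$ in case 1, and in $n$ and $\log(1/\varepsilon)$ in case 2. By ETH, this time is at least $2^{\beta t}\ge(N_\varepsilon/8)^\beta$. ∎

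### 7.4 Proofs of the results of Section 3.3

*Proof of Proposition 3.6.* Each spanning choice expresses $V$ uniquely as a constant plus a combination of its members. A negative coefficient of $f$ becomes a positive coefficient of $1-f$, so each choice yields one vertex of $Y(V)$. Every vertex arises in this way, because its support is independent modulo constants and extends to a spanning choice. For generic $V$, no coefficient vanishes, so different choices give different vertices. This proves the formula for $N(M)$.

Fix $k$ of the $f_i$ that are independent modulo constants. Each of their $2^k$ subsets extends to a spanning choice by adding state indicators, which gives the lower bound. Any spanning choice contains $j\le k$ of the $f_i$ and omits $j+1$ state indicators. So $N(M)\le\sum_{j\le k}e^jn^{j+1}\le m^{2k+1}$. ∎

*Proof of Proposition 3.7.* For $\lambda\ge0$, put $V_i^\lambda=\min_l(V_l+\lambda c_{il})$. Dualizing the transport budget, as in [4], gives
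$$\varphi_V=\max_{\lambda\ge0}\Big[-\lambda\theta+\min_{p'\in\Delta,\ \check P\le p'\le\hat P}(p')^\top V^\lambda\Big].$$
By [1, Theorem 3.2], the inner minimum equals
$$\max_j\Big[V_j^\lambda+\sum_i(V_i^\lambda-V_j^\lambda)^+\check P_i-\sum_i(V_j^\lambda-V_i^\lambda)^+\hat P_i\Big],$$
where $w^+=\max(w,0)$.

Each $V_i^\lambda$ has at most $n$ affine pieces as a function of $\lambda$. So for fixed $j$, the full expression is piecewise affine in $\lambda$, with $O(n^2)$ breakpoints that do not depend on $(\check P,\hat P,\theta)$. It is bounded above by $\varphi_V$, so its maximum is attained at $0$ or at a breakpoint. This leaves $O(n^3)$ affine functions. In each, $\check P$ has nonnegative coefficients, and $\hat P$ and $\theta$ have nonpositive ones, which gives the claims about (MP). ∎

*Proof of Corollary 3.8.* Let the second derivative be at least $c>0$ on the segment. Suppose an affine minorant is within $\varepsilon$ of $\varphi_V$ at two points of the segment at distance $w$. Comparing values at their midpoint gives $cw^2/8\le\varepsilon$. Hence $N_\varepsilon=\Omega(\varepsilon^{-1/2})$. For a suitable constant $C$ and every $t$, Theorem 3.3 therefore applies with $\varepsilon=2^{-2t-C}$. It runs in polynomial time, and the required accuracy $K^{-24}/3$ has $O(t)$ bits. ∎

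## References

[1] G. Delimpaltadakis, M. Lahijanian, M. Mazo Jr., L. Laurenti. Interval Markov decision processes with continuous action-spaces. HSCC, 2023. arXiv:2211.01231.

[2] I. Gracia, D. Boskos, L. Laurenti, M. Lahijanian. Data-driven strategy synthesis for stochastic systems with unknown nonlinear disturbances. L4DC, 2024.

[3] I. Gracia, M. Lahijanian. Beyond interval MDPs: tight and efficient abstractions of stochastic systems. Preprint, 2025.

[4] I. Gracia, D. Boskos, M. Lahijanian, L. Laurenti, M. Mazo Jr. Efficient strategy synthesis for switched stochastic systems with distributional uncertainty. *Nonlinear Analysis: Hybrid Systems*, 2025.

[5] R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122, 2000.

[6] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53, 2005.

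[7] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research* 30, 2005.

[8] M. Suilen, G. A. Pérez. On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748, 2026.

[9] H. Zhong, Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

[10] S. Jafarpour, S. Coogan. A contracting dynamical system perspective toward interval Markov decision processes. arXiv:2309.09146, 2023.

[11] F. Luo, S. Mehrotra. Distributionally robust optimization with decision dependent ambiguity sets. *Optimization Letters* 14, 2020.

[12] O. Nohadani, K. Sharma. Optimization under decision-dependent uncertainty. *SIAM Journal on Optimization* 28, 2018.

[13] R. Freund, J. Orlin. On the complexity of four polyhedral set containment problems. *Mathematical Programming* 33, 1985.

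[14] P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, 1991.

[15] C. Knauer, S. König, D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry* 53, 2015.

[16] M. Bodirsky, P. Jonsson, T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8, 2012.

[17] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[18] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 1998.

[19] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

[20] L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

[21] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

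[22] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.

[23] J. Håstad. Some optimal inapproximability results. *Journal of the ACM* 48, 2001.

[24] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[25] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
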